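# How Many Caches Must Cooperate? A Critical Zipf Exponent in Geographic Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the content placement game of Avrachenkov, Goseling and Serbetci when base stations cover discs of equal radius, users are uniformly distributed over the covered area, and all users share one popularity distribution. Updates by single caches may stop at a suboptimal placement. We ask how many caches must be allowed to update jointly so that, in every such network, every stable placement attains a fraction $1-\varepsilon$ of the optimal hit probability.

The answer is bounded by a function of $\varepsilon$ alone, and it has a phase transition in the Zipf exponent $\gamma$. For fixed $\gamma\ne1$ it is polynomial in $1/\varepsilon$, with a degree of order $1/|1-\gamma|$ as $\gamma\to1$. For $\gamma=1$ it equals $\exp(\varepsilon^{-1/2+o(1)})$, and a size of this form suffices for every popularity distribution.

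## 1 Introduction

Base stations with overlapping coverage serve more requests if they coordinate the files in their caches. Avrachenkov, Goseling and Serbetci [2] proposed to let one cache at a time respond optimally to its neighbours. In their experiments, which use Zipf popularity with exponent $1$, the resulting Nash equilibria are optimal or nearly so. They also exhibit a suboptimal equilibrium on a grid, which five caches can repair by changing their contents together.

Our aim is to find out how far such joint updates go. Call a placement *$k$-stable* if no $k$ caches can raise the hit probability together. How large must $k$ be before every $k$-stable placement is within a factor $1-\varepsilon$ of optimal?

If the density of caches is bounded, a large square contains a bounded number of them, and one can treat them as a coalition. In a dense network, a coalition of fixed size is a vanishing part of even one neighbourhood. Improving the coverage of one file displaces other files, which displace further files. The question is whether this process can be stopped early at little cost.

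For equal coverage discs and uniformly distributed users, our contributions are the following.

- We prove that $k=\exp(O(\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)))$ suffices for every popularity distribution, regardless of network size, density, cache capacity and library size.
- For Zipf exponent $\gamma=1$, we prove that $k=\exp(\Omega(\varepsilon^{-1/2}))$ is necessary in the worst case.
- For fixed $\gamma\ne1$, we prove that $k=\varepsilon^{-1/|1-\gamma|+o(1)}$ is necessary in the worst case. A size $O(\varepsilon^{-\theta/|1-\gamma|-72})$ suffices, where $\theta=1$ for $\gamma>1$ and $\theta=3$ for $\gamma<1$.

The lower bounds use dense networks of caches of capacity one. The improvement in them is a cascade in which one file displaces two files, these displace four, and so on. At $\gamma=1$ all generations of the cascade carry about the same request probability, so none of them can be neglected.

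Section 2 reviews related work and Section 3 defines the problem. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes. A geometric construction is deferred to the appendix.

## 2 Related work

Shanmugam et al. [19] introduced content placement for users who can reach several caches. The potential game studied here is due to Avrachenkov et al. [2], who later extended it to video streams [3]. Leonardi and Neglia [16] give request-driven policies that reach locally optimal placements.

For equilibria of this game, the best earlier guarantee that we know is the factor $1/2$ that follows from submodularity (Fisher et al. [9], Vetta [20]). Gairing [10] and Filmus and Ward [8] reach $1-1/e$ for coverage problems by modifying the payoffs or the potential. We keep the original objective and enlarge the deviating group. The resulting efficiency is the $k$-strong price of anarchy [1] of the game with a common objective. Ferguson et al. [7] study that quantity for resource allocation without geometry.

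In geometric optimization, Mustafa and Ray [17] show that exchanges of size $O(\varepsilon^{-2})$ give approximation schemes for several covering problems. Jartoux and Mustafa [14] show that this size is necessary. Chaplick et al. [5] treat maximum coverage under one cardinality constraint, using exchanges balanced by a reordering argument. Bhore et al. [4] give an efficient approximation scheme for maximizing the volume of a union of fat convex objects. These problems concern a single union. Here an unbounded number of differently weighted unions compete for the same discs, and polynomial exchange sizes no longer suffice.

Our upper bound uses several known ideas. The shifted grid is that of Hochbaum and Maass [13]. Describing each file by a pattern of caches gives an $n$-fold integer program, as used by Pintér and Stangl [18]. Splitting a large exchange with the Steinitz lemma follows Eisenbrand and Weismantel [6]. Exact decompositions of this kind give bounds exponential in the number of capacity constraints. We use approximate decompositions within ranges of popularity, and the main work is to bound the cost of separating those ranges. Our lower bound certifies stability by Lagrangian prices.

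Thresholds in the Zipf exponent are known for other quantities, such as the link capacity needed in cache networks [11]. We are not aware of an earlier one for the amount of coordination.

## 3 Model and Problem Definition

We use the model of [2]. A *disc network* consists of finitely many caches at arbitrary points of the plane. Each covers the closed unit disc around it and stores $K\le J$ files from a library of $J$ files. The popularities are $a_1\ge\dots\ge a_J>0$, and we put $a_j=0$ for $j>J$. Users are uniform on the covered area.

For a placement $\mathbf B$, let $U_j$ be the union of the discs of the caches that store file $j$. Writing $|\cdot|$ for area, the hit probability is proportional to
$$H(\mathbf B)=\sum_j a_j|U_j|.$$
Let $H^*$ be the maximum of $H$. Only ratios matter, so we do not normalize the popularities. Zipf popularity with exponent $\gamma>0$ means $a_j=j^{-\gamma}$ for $j\le J$.

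A placement is *$k$-stable* if no placement that differs from it in at most $k$ caches has larger $H$. Equivalently, no coalition of at most $k$ caches can lower the miss probability in the union of its discs. The $1$-stable placements are the Nash equilibria of [2]. Repeated improvements by such coalitions end at a $k$-stable placement, since there are finitely many placements.

**Problem 1.** Determine the least integer $k(\varepsilon)$ such that every $k(\varepsilon)$-stable placement satisfies $H\ge(1-\varepsilon)H^*$, for all disc networks, all $K$ and $J$, and all popularities. Determine also $k_\gamma(\varepsilon)$, defined in the same way for Zipf popularity with exponent $\gamma$.

Some geometric assumption is needed, as a standard large-girth example shows.

**Remark 1.** Take a $4$-cycle with two opposite edges tripled, and a finite covering graph of it with girth greater than $k$. Let the vertices be caches of capacity one, and let each edge be a unit area covered by its two ends. Place two equally popular files so that exactly the lifts of the tripled edges see both. Changing $v\le k$ caches that span $e$ edges raises the number of edges seeing both files by at most $2e-2v<0$. The placement is therefore $k$-stable. As the graph is bipartite, it has $H=\frac78H^*$.

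## 4 Coalitions That Guarantee Near-Optimality

In this section we prove the upper bounds. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. For disc networks with uniformly distributed users:*

*(a) $\log k(\varepsilon)=O(\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon))$.*

*(b) If $\gamma>1$, then $k_\gamma(\varepsilon)=O_\gamma(\varepsilon^{-1/(\gamma-1)-72})$.*

*(c) If $0<\gamma<1$, then $k_\gamma(\varepsilon)=O_\gamma(\varepsilon^{-3/(1-\gamma)-72})$.*

Fix a $k$-stable placement with value $H$ and an integer $L\ge4$. Put
$$D=4L^4,\qquad R=(L+2)^2\le D/2.$$
We view a cache as $K$ *slots* at its location. If an update puts a file twice in one cache, the extra copy can be replaced by a missing file without lowering $H$. We therefore allow such updates.

### 4.1 Reduction to blocks

In this subsection we replace the network by local problems with boundedly many cache positions.

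We use the classical fact [15] that multiplying the common radius of finitely many discs by $\rho\ge1$ multiplies the area of their union by at most $\rho^2$. To see this, note that within each Voronoi cell the new union lies in the $\rho$-dilate of the old one about the centre of the disc.

Tile the plane by half-open $L\times L$ squares, called *blocks*. Let $\partial Q$ be the set of points within distance $1$ of the boundary of block $Q$. Its area is at most $8L$. By averaging over translations, we can choose the tiling so that
$$\sum_Q\sum_j a_j|U_j\cap\partial Q|\le 8H/L. \tag{1}$$

Consider a block $Q$ that contains a slot. Divide it into $D$ square *cells* of side $1/(2L)$, and let $n_x$ be the number of slots in cell $x$. A *pattern* is a set $P$ of cells. Let $g(P)$ be the area of the union of the discs of radius $1-1/L$ around the centres of these cells. Then $1\le g(P)\le R$ for $P\neq\emptyset$. By the dilation fact, any set of slots whose cells form $P$ satisfies
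$$g(P)\le\text{covered area}\le(1+O(1/L))\,g(P). \tag{2}$$

A *family* assigns a pattern to every $j\ge1$, empty for $j>J$. Its *load* at $x$ is the number of its patterns containing $x$. It is *feasible* if the load at each $x$ is at most $n_x$. The *value* of a family $(P_j)$ is $\sum_j a_jg(P_j)$.

From now on, $(P_j)$ is the family induced in $Q$ by our stable placement, and $V_Q$ is its value. Let $(P_j^*)$ be a feasible family of maximum value $V_Q^*$.

We need two kinds of error term. First, let $U_{j,Q}$ be the region covered by the slots of file $j$ in $Q$, and put
$$e_j=a_j\big(|U_{j,Q}|-g(P_j)+|U_j\cap\partial Q|\big).$$
Note that $0\le e_j\le Da_j$.

Second, in each cell where a file occurs, call one of its slots *primary* and the others *spare*. Consider the part of $U_j$ not covered by the primary slots of $j$ in the whole network. Partition it among the spare slots of $j$, giving each point to a slot that covers it. The *charge* $c(y)$ of a spare slot $y$ is $a_j$ times the area it receives. Write $c(Y)$ for the total charge of a set $Y$.

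Let $E_Q$ be the sum of all $e_j$ and of the charges of all spare slots in $Q$.

**Lemma 1.** *We have*
$$H^*\le(1+O(1/L))\sum_QV^*_Q,\qquad \sum_QV_Q^*\le4H^*,$$
$$\sum_QV_Q\le(1+8/L)H,\qquad \sum_QE_Q=O(H/L).$$

*Proof.* An optimal placement induces a feasible family in every block, so (2) gives the first bound. For the second, realize all the families $(P_j^*)$ at once, and note that a point is within distance $1$ of at most four blocks.

A point lying in $U_{j,Q}$ for several blocks lies in $\partial Q$ for each of them. The third bound thus follows from (1) and (2). With (1) and (2), it also shows that the terms $e_j$ total $O(H/L)$.

Each spare slot is within $1/L$ of a primary slot of the same file. By the dilation fact, the charges total at most $((1+1/L)^2-1)H$. ∎

### 4.2 Structure of stable placements

We now fix a block $Q$ and derive what stability says about its families. We use the Steinitz lemma in the form of Grinberg and Sevast'yanov [12]: finitely many vectors of norm at most $1$ in a $D$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $D$.

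**Lemma 2.** *Let $G$ be a set of $n$ files with new patterns $P'_j$, and let $Y$ be a set of spare slots in $Q$. Suppose that replacing $P_j$ by $P'_j$ for $j\in G$ raises the load of each cell by at most the number of slots of $Y$ in it. Put*
$$\Gamma=\sum_{j\in G}a_j\big(g(P_j')-g(P_j)\big)-\sum_{j\in G}e_j-c(Y).$$

*(i) If $n\le k/D$, then $\Gamma\le0$.*

*(ii) If $k\ge D$ and all files of $G$ have index greater than an integer $t\ge1$, then $\Gamma\le4D^5na_t/k$.*

*Proof.* (i) Write each $j\in G$ into one slot of each cell of $P'_j$. By hypothesis, this can be done using only $Y$ and the primary slots of $G$ in $Q$. At most $nD\le k$ caches change.

Files outside $G$ lose at most $c(Y)$ in total. A file $j\in G$ keeps its slots outside $Q$, which cover area at least $|U_j|-|U_{j,Q}|$. Its new slots cover area at least $g(P'_j)$. The two regions overlap only within $U_j\cap\partial Q$. Hence $H$ rises by at least $\Gamma$, and stability gives $\Gamma\le0$.

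(ii) Let $M=\lfloor k/D\rfloor\ge k/(2D)$. By (i) we may assume $n>M$. Take the vectors $\mathbf 1_{P'_j}-\mathbf 1_{P_j}$ for $j\in G$, and cancel their sum by adding as few signed coordinate vectors as possible. At most $Dn$ are added. By hypothesis, the negative ones can be labelled with distinct slots of $Y$ in the corresponding cells.

Order all these vectors by the Steinitz lemma for the maximum norm. Cut the list into consecutive groups of $M$ vectors, the last possibly shorter. There are at most $(D+2)n/M\le4D^2n/k$ groups, and each has sum at most $2D$ in every coordinate.

In each group, replace at most $2D^2$ of the new patterns by the empty pattern so that the files and labelled slots of the group satisfy the hypothesis of (i). This costs at most $2D^2Ra_t\le D^3a_t$. Apply (i) to every group and add. ∎

### 4.3 Cutting the library

The bound of Lemma 2(ii) is useful only for a limited range of file indices. In this subsection we bound the cost of dividing the library into such ranges.

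Put $\beta=D^3$, $t_s=\beta^s$ and $w_s=t_sa_{t_s}$. *Level $s$* consists of the indices $t_s<j\le t_{s+1}$. For $s\ge0$, let $\varphi_s$ be the $(4Dt_s)$-th largest of the numbers $g(P_j)$ with $j>t_{s+1}$. This sequence is nonincreasing. For $s\ge1$ put
$$d_s=1-\frac{\varphi_s}{\varphi_{s-1}},\qquad v_s=\sum_{j\text{ in level }s}a_jg(P_j),$$
with $d_s=0$ if $\varphi_{s-1}=0$. Define $d_s^*$ and $v_s^*$ in the same way from $(P_j^*)$.

The nonzero $\varphi_s$ lie in $[1,D]$, and $d_s\le\ln(\varphi_{s-1}/\varphi_s)$ when $\varphi_s>0$. The sequence drops to zero at most once. Therefore
$$\sum_sd_s\le1+\ln D,\qquad\sum_sd_s^*\le1+\ln D. \tag{3}$$

The next lemma frees capacity for the first $t_s$ files. A displaced file inherits the pattern of a much less popular one.

**Lemma 3.** *Let $s\ge1$, and let $r_x$ be integers with $0\le r_x\le\min(n_x,2t_s)$. The tail $(P_j)_{j>t_s}$ can be modified so that:*

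- *its load at each $x$ does not increase and is at most $n_x-r_x$;*
- *at most $4Dt_s$ files change, and at most $2Dt_s$ of them have index above $t_{s+1}$;*
- *the decreases of the terms $a_jg(P_j)$ total at most*
$$\Lambda_s=d_sv_s+\frac2D(w_s+w_{s+1}).$$

*The same holds for $(P^*_j)$, with $\Lambda_s^*$ defined using $d_s^*v_s^*$.*

*Proof.* While some cell $x$ has tail load above $n_x-r_x$, delete a tail pattern containing it. At most $\sum_xr_x\le2Dt_s$ patterns are deleted.

Of the $4Dt_s$ patterns with the largest $g$ beyond index $t_{s+1}$, at least $2Dt_s$ survive. Transfer a different survivor to each file of level $s$ whose pattern was deleted, leaving the former owner with the empty pattern. Transfers do not change loads. This gives the first two properties.

Files beyond $t_{s+1}$ lose at most $2Dt_sRa_{t_{s+1}}\le w_{s+1}/D$. Fewer than $4Dt_{s-1}$ files of level $s$ have $g(P_j)>\varphi_{s-1}$. They lose at most $4Dt_{s-1}Ra_{t_s}\le2w_s/D$.

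Every other changed file of level $s$ receives a pattern with $g\ge\varphi_s\ge(1-d_s)g(P_j)$. These files lose at most $d_sv_s$. The argument used only feasibility, so it applies to $(P_j^*)$ as well. ∎

Let $\nu=\min(J,\sum_xn_x)$, and define $S$ by $t_{S-1}\le\nu<t_S$. Giving one slot to each of the first $\nu$ files is feasible, so
$$\sum_{s=1}^{S-1}w_s\le2\sum_{j\le\nu}a_j\le2V_Q^*. \tag{4}$$

For an integer $W\ge2$, call $\mathcal C\subseteq\{1,\dots,S-2\}$ a *$W$-cut set* if consecutive elements of $\{0\}\cup\mathcal C\cup\{S\}$ differ by at most $W$. Its *cost* is $\sum_{s\in\mathcal C}(d_sv_s+d_s^*v_s^*)$.

**Lemma 4.** *If $k\ge\beta^{W+3}$ and $\mathcal C$ is a $W$-cut set, then*
$$V_Q^*-V_Q\le\operatorname{cost}(\mathcal C)+2E_Q+O(V_Q^*/D).$$

*Proof.* The numbers $t_s$ with $s\in\mathcal C$ divide the indices into windows $(t,t']$. The first has $t=0$ and the last has $t'=\infty$. Otherwise we write $t=t_s$ and $t'=t_{s'}$. Terms that refer to a missing cut are taken to be zero.

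Number the spare slots of cell $x$ from $1$ to $z_x$. The load of $(P_j)$ at $x$ is $n_x-z_x$.

For each window we build a family $(P'_j)$ in three steps.

1. Files $j\le t$ keep their patterns $P_j$. Let $r_x$ be their load plus $\min(z_x,t)$. Then $r_x\le\min(n_x,2t)$.
2. Apply Lemma 3 with these $r_x$ to $(P_j^*)_{j>t}$, or leave that family unchanged if $t=0$. Give the resulting patterns to the files of the window.
3. If $t'<\infty$, let $r'_x$ be $r_x$ plus the new load of the window. Then $r'_x\le\min(n_x,2t')$. Apply Lemma 3 with these $r'_x$ to $(P_j)_{j>t'}$, and use the result for the remaining files.

The value of $(P'_j)$ exceeds $V_Q$ by at least
$$\sum_{t<j\le t'}a_j\big(g(P_j^*)-g(P_j)\big)-\Lambda_s^*-\Lambda_{s'}. \tag{5}$$

The new load at $x$ is at most $n_x-\min(z_x,t)$. It also exceeds the old load by at most $t'-t$. Thus the increase is at most $\min(z_x,t')-\min(z_x,t)$. Lemma 2 therefore applies, with $G$ the set of changed files and $Y$ the spare slots whose numbers lie in $(t,t']$.

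If $t'<\infty$, then $|G|\le5Dt'$. In the last window $|G|\le2\nu$, because a feasible family has at most $\nu$ nonempty patterns. In both cases
$$|G|\le5D\beta^W\max(t,1).$$
For $t=0$, part (i) of Lemma 2 applies. For $t>0$, the bound of part (ii) is at most $20w_s/D^3\le w_s/D$. So (5) is at most
$$\sum_{j\in G}e_j+c(Y)+w_s/D.$$

Now sum over the windows. The sets $Y$ are disjoint. Each $G$ lies in $(t,\beta t']$, apart from at most $2Dt'$ later files whose terms $e_j$ total at most $2w_{s'+1}/D$. Every index lies in at most two of the intervals $(t,\beta t']$. Finally, (4) bounds the sum of all terms involving $w$. ∎

### 4.4 Coalition size analysis

It remains to choose the cuts.

*Proof of Theorem 1.* Suppose that $k\ge\beta^{W+3}$ and that every block has a $W$-cut set of cost at most $\delta V_Q^*$. Lemmas 1 and 4 give
$$H^*-H=O(\delta+1/L)\,H^*.$$
We will obtain $\delta=O(1/L)$ in (a), and $\delta=O_\gamma(1/L)$ in (b) and (c). We then take $L=\lceil C/\varepsilon\rceil$ with $C$ large enough. Recall that $\beta=64L^{12}$.

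(a) Let $u=\lceil\sqrt{L\ln D}\rceil$ and $W=2u$. Divide $\{1,\dots,S-2\}$ into consecutive runs of $u$ levels, ignoring an incomplete last run. Any choice of one level per run is a $W$-cut set.

Write $\bar d_s=d_s+d_s^*$ and $\bar v_s=v_s+v_s^*$. By the Cauchy–Schwarz inequality, each run $I$ satisfies
$$\min_{s\in I}\bar d_s\bar v_s\le\frac1{u^2}\Big(\sum_{s\in I}\bar d_s\Big)\Big(\sum_{s\in I}\bar v_s\Big).$$
Choose a minimizing level in each run. By (3), the cost is at most $4(1+\ln D)V_Q^*/u^2=O(V_Q^*/L)$. The claim follows because $(W+3)\ln\beta=O(L^{1/2}\log^{3/2}L)$.

(b) Let $W\ge2$ be least with $\beta^{W-1}\ge L^{1/(\gamma-1)}$. Cut at all levels $W-1\le s\le S-2$. This is a $W$-cut set, also when it is empty.

Since $a_1=1$, every pattern in a feasible family has $g(P)\le V_Q^*$. The cost is therefore at most
$$2V_Q^*\sum_{j>\beta^{W-1}}j^{-\gamma}\le\frac{2V_Q^*}{(\gamma-1)L}.$$
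Moreover, $\beta^{W+3}\le\beta^5L^{1/(\gamma-1)}$.

(c) Let $W$ be least with $\beta^{W-2}\ge L^{3/(1-\gamma)}$. Cut at all levels $1\le s\le S-W$. Their indices are at most $\nu\beta^{2-W}$, while $V_Q^*\ge\nu^{1-\gamma}$ by (4). The cost is at most
$$\frac{2R(\nu\beta^{2-W})^{1-\gamma}}{1-\gamma}\le\frac{2R}{(1-\gamma)L^3}V_Q^*=O_\gamma(V_Q^*/L).$$
Moreover, $\beta^{W+3}\le\beta^6L^{3/(1-\gamma)}$. ∎

## 5 Local Optima That Require Large Coalitions

In this section we prove the lower bounds. Auxiliary notation is independent of Section 4.

**Theorem 2.** *For every $\gamma>0$ there is $c_\gamma>0$ with the following property. For every $k\ge2$, there are a disc network with $K=1$, a finite library with Zipf exponent $\gamma$, and a $k$-stable placement $\mathbf B$ such that*
$$H(\mathbf B)\le\Big(1-\frac{c_\gamma}{k^{|1-\gamma|}\log^2k}\Big)H^*.$$

### 5.1 The network

Some discs, called *masks*, will carry the whole library, so that only small holes between them matter. The other discs are called *sites*.

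The main holes form a chain $M_0,\dots,M_W$. A file can cover $M_h$ with one site of level $h$, or with all three sites of level $h+1$. It already uses one of those three to cover $M_{h+1}$. Giving up one site therefore requires two more at the next level.

The following lemma is proved in Appendix A.

**Lemma 5.** *There are absolute constants $0<b<m$ with the following property. For every $W\ge1$ and all $\mu,\sigma\in(0,m]$, there is a finite set of unit discs whose union has area $O(W)$. It consists of masks and of the sites*
$$A_0^\pm,\qquad A_h^0,\ A_h^\pm\quad(1\le h\le W),\qquad C_h^\pm,\ \bar C_h^\pm\quad(0\le h<W).$$
*The part $Z$ of the sites not covered by masks satisfies the following.*

*(i) $Z$ is the disjoint union of holes $M_0,\dots,M_W$, $O_h^\pm$ for $0\le h<W$, and $S^\pm$. We have $|M_W|=\mu$ and $|S^\pm|=\sigma$. All other holes have area $m$.*

*(ii) $A_0^\pm\cap Z=M_0\cup S^\pm$. For $h\ge1$ and every $i$, we have $M_h\subseteq A_h^i\cap Z\subseteq M_{h-1}\cup M_h$.*

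*(iii) For $h<W$, the set $M_h\setminus A_{h+1}^0$ is the union of two corners $Y_h^\pm\subseteq A_{h+1}^\pm\setminus A_{h+1}^\mp$. Each has smaller area than $M_h\setminus(A_{h+1}^+\cup A_{h+1}^-)$.*

*(iv) $C_h^\pm\cap Z=O_h^\pm$ and $\bar C_h^\pm\cap Z=O_h^\pm\cup T_h^\pm$. Here $T_h^\pm\subset Y_h^\pm$, and both $T_h^\pm$ and $Y_h^\pm\setminus T_h^\pm$ have area at least $b$.*

The sites $C_h^\pm$ and $\bar C_h^\pm$ will make it costly to interrupt the cascade at an intermediate level.

Put $W=\lceil\log_2k\rceil+3$ and $\lambda=b/(8m)$. Fix an integer $n\ge2$, depending only on $\gamma$, such that
$$n^{-\gamma}\le\lambda/16,\qquad(1+1/n)^\gamma\le1+\lambda/16. \tag{6}$$
Set
$$J=(n+1)2^W-1,\qquad p=\frac b4(n+1)^{-\gamma}\min\{1,2^{W(1-\gamma)}\},$$
$$\sigma=(1+\lambda/2)p,\qquad\mu=p(n+1)^\gamma2^{W(\gamma-1)}.$$
Then $\mu,\sigma\le m$, and we take the discs of Lemma 5. These choices give
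$$\mu a_j>p2^{-W}\quad(j\le J),\qquad ba_j>2p2^{-h}\quad(0\le h\le W,\ j<(n+1)2^h). \tag{7}$$

### 5.2 Prices and a conservation law

In this section a *pattern* is a set $P$ of sites, and $Z(P)$ is the part of $Z$ that it covers. Let $I_h=\{i:A_h^i\in P\}$, and let $c_h$ be the number of the sites $C_h^+,C_h^-$ in $P$. Call $P$ *ordinary* if $|I_0|\le1$.

We use two price systems, indexed by $\tau\in\{0,\lambda p\}$:

| Site | $A_h^i$ | $\bar C_h^\pm$ | $C_h^\pm$ |
|---|---|---|---|
| Price | $(p+\tau)2^{-h}$ | $(p/8)2^{-h}$ | $(p/8-\tau/2)2^{-h}$ |

All prices are positive. Let $u_{j,\tau}(P)$ be $a_j|Z(P)|$ minus the total price of $P$. Then
$$u_{j,\tau}(P)=u_{j,0}(P)-\tau\psi(P),\qquad\psi(P)=\sum_{h=0}^W2^{-h}|I_h|-\sum_{h=0}^{W-1}2^{-h-1}c_h.$$

Say that $T_h^\pm$ is *served* if $I_h\ne\emptyset$ or $\pm\in I_{h+1}$. In that case the $A$-sites of $P$ cover it. Otherwise they miss it entirely.

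An ordinary pattern is *regular* if the following hold for all $h<W$.

- **(R1)** If $I_h\ne\emptyset$, then $|I_{h+1}|\le1$.
- **(R2)** If $I_h=\emptyset$ and $I_{h+1}\ne\emptyset$, then $0\in I_{h+1}$.
- **(R3)** For each sign, $C_h^\pm\in P$ if and only if $T_h^\pm$ is served.

The next lemma shows that the two price systems are almost indistinguishable on the relevant patterns.

**Lemma 6.** *Every maximizer of $u_{j,\tau}$ over ordinary patterns satisfies (R1) and (R2). It can be turned into a regular maximizer without changing its $A$-sites. Every regular pattern satisfies*
$$\psi(P)=2^{-W}\mathbf 1[I_W\ne\emptyset]. \tag{8}$$

*Proof.* If (R1) fails, a site of level $h+1$ can be removed without losing area. If (R2) fails, replace one site of level $h+1$ by $A_{h+1}^0$. This loses at most one corner and gains $M_h\setminus(A_{h+1}^+\cup A_{h+1}^-)$, which is larger. Both changes strictly raise the utility.

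For (R3), fix $h$ and a sign, and omit them from the notation. With the $A$-sites fixed, the choice of a subset of $\{C,\bar C\}$ affects only the coverage of $O\cup T$.

Suppose $T$ is served. Then $P$ contains an $A$-site of level $h$ or $h+1$. This site covers area at most $2m$ in $Z$, and removing it does not raise the utility. Hence $2ma_j\ge p2^{-h-1}$, so $ma_j$ exceeds the price of $C$. As $C$ is no more expensive than $\bar C$, the subset $\{C\}$ is a best choice.

Suppose $T$ is not served. The subset $\{C,\bar C\}$ is worse than $\{\bar C\}$. If $\{C\}$ is better than $\emptyset$, then $ma_j>p2^{-h}/16$, and so
$$a_j|T|\ge ba_j>\lambda p2^{-h-1}\ge\tau2^{-h-1}.$$
In that case $\{\bar C\}$ is better than $\{C\}$. Thus some best choice omits $C$.

Finally, a regular pattern has
$$c_h=2\cdot\mathbf 1[I_h\ne\emptyset]+|I_{h+1}|-\mathbf 1[I_{h+1}\ne\emptyset].$$
Substituting this into $\psi$, and using $|I_0|\le1$, leaves (8). ∎

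### 5.3 Resulting placement

We now choose a pattern for every file and supply exactly the caches that these patterns need.

**Lemma 7.** *Let $0\le h\le W$ and $j<(n+1)2^h$. Among the maximizers of $u_{j,0}$ over ordinary patterns there is a regular one with $I_r\ne\emptyset$ for all $\max(h-1,0)\le r\le W$. Its sets $I_h,\dots,I_W$ are singletons, which may be prescribed arbitrarily.*

*Proof.* Take a maximizer with the fewest $A$-sites, and make it regular. By (7), $I_W\neq\emptyset$.

Suppose that $I_r=\emptyset$ for some $\max(h-1,0)\le r<W$. Both sets $Y_r^\pm\setminus T_r^\pm$ must be covered, since otherwise (7) shows that adding a site $A_r^i$ raises the utility. By (R2), $I_{r+1}=\{0,+,-\}$.

Replace $A_{r+1}^+$ and $A_{r+1}^-$ by one site $A_r^i$. The price is unchanged, no area is lost, and there are fewer $A$-sites. This is a contradiction.

For $r\ge\max(h,1)$, the hole $M_{r-1}$ is covered from level $r-1$. So $I_r$ is a singleton by (R1), and its choice affects neither utility nor regularity. If $h=0$, the two choices of $I_0$ also have equal utility. ∎

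For $0\le h\le W$ let
$$F_h=\{j:n2^h\le j<(n+1)2^h\}.$$
These sets are disjoint, $F_h$ has $2^h$ elements, and none contains file $1$. Use Lemma 7 to choose regular maximizers $P_j$ as follows.

- File $1$ uses $A_0^+$. File $n$, the only member of $F_0$, uses $A_0^-$.
- For $h\ge1$, half of $F_h$ uses $A_h^+$ and half uses $A_h^-$. These files also have $I_{h-1}\ne\emptyset$.
- For $h<W$, every file of $F_h$ uses $A_{h+1}^0$.
- Every other file takes any pattern given by Lemma 7 with $h=W$.

By (8), $\psi(P_j)=2^{-W}$ for all $j$.

At the centre of each site, place one cache for each $j$ whose pattern contains the site, and store $j$ in it. At the centre of each mask, place $J$ caches storing the $J$ files. This defines the network and the placement $\mathbf B$.

### 5.4 Stability and the improving cascade

**Lemma 8.** *The placement $\mathbf B$ is $k$-stable.*

*Proof.* Let $\mathbf B'$ differ from $\mathbf B$ in at most $k$ caches, and let $P'_j$ be its patterns. At most $2k$ patterns change. No site occurs in more patterns than before, so the total price does not rise. No file can gain area under the masks. For both values of $\tau$, therefore,
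$$H(\mathbf B')-H(\mathbf B)\le\sum_j\big(u_{j,\tau}(P'_j)-u_{j,\tau}(P_j)\big). \tag{9}$$
If all $P'_j$ are ordinary, the right side is nonpositive for $\tau=0$.

Otherwise take $\tau=\lambda p$. Let $\hat P_j$ be a regular maximizer of $u_{j,\tau}$ over ordinary patterns. By (8), every ordinary $P$ satisfies
$$u_{j,\tau}(P)\le u_{j,\tau}(\hat P_j)\le u_{j,0}(\hat P_j)\le u_{j,0}(P_j)=u_{j,\tau}(P_j)+\tau2^{-W}.$$
A pattern that is not ordinary is obtained by adding $A_0^-$ to an ordinary pattern containing $A_0^+$. This changes the utility by $a_j\sigma-p-\tau\le-\tau/2$.

The right side of (9) is thus at most $2k\tau2^{-W}-\tau/2<0$. ∎

*Proof of Theorem 2.* By Lemma 8, it remains to improve $\mathbf B$. We make the following transfers simultaneously.

File $n$ gives its cache at $A_0^-$ to file $1$. For each $h<W$, the files of $F_{h+1}$ give up their caches at $A_{h+1}^\pm$, and each file of $F_h$ receives one cache of each sign.

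A file of $F_h$ with $h<W$ now holds all three $A$-sites of level $h+1$, so it still covers $M_h$. A file of $F_h$ with $h\ge1$ still covers $M_{h-1}$ from level $h-1$. The only changes in coverage are that file $1$ gains $S^-$, file $n$ loses $S^-$, and the files of $F_W$ lose $M_W$.

By (6), the net gain is at least
$$\sigma(1-n^{-\gamma})-2^W\mu(n2^W)^{-\gamma}\ge p\Big[\Big(1+\frac\lambda2\Big)\Big(1-\frac\lambda{16}\Big)-1-\frac\lambda{16}\Big]\ge\frac{\lambda p}4.$$
On the other hand,
$$H^*\le O(W)\sum_{j\le J}j^{-\gamma}=O_\gamma\big(W^2\max\{1,2^{W(1-\gamma)}\}\big).$$
The relative gap is therefore $\Omega_\gamma(2^{-W|1-\gamma|}/W^2)$. Since $2^W<16k$, the theorem follows. ∎

**Remark 2.** Coincident caches are not essential. Let $\mathcal P$ be the set of placements with value $H(\mathbf B)$ and only ordinary patterns. For each of them, (9) is an equality at $\tau=0$. So its patterns maximize $u_{j,0}$ over ordinary patterns, and together they use each site as often as in $\mathbf B$.

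Such a maximizer satisfies (R1) and (R2), has $I_W\neq\emptyset$, and contains $C_h^\pm$ only if $T_h^\pm$ is served. Hence it has $\psi\ge2^{-W}$. The sum of $\psi$ over all files is $J2^{-W}$, so equality holds for every file.

The proof of Lemma 8 now shows that every change of at most $k$ caches that leaves $\mathcal P$ strictly lowers $H$. After a sufficiently small perturbation of the locations, the best member of $\mathcal P$ is still $k$-stable and retains at least half of the gap.

Combining the two theorems gives our answer to Problem 1.

**Corollary 1.** *For disc networks with uniformly distributed users, as $\varepsilon\to0$,*
$$\Omega(\varepsilon^{-1/2})\le\log k_1(\varepsilon)\le\log k(\varepsilon)\le O\big(\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)\big).$$
*For fixed $\gamma\ne1$,*
$$\frac1{|1-\gamma|}-o(1)\le\frac{\log k_\gamma(\varepsilon)}{\log(1/\varepsilon)}\le\frac{\theta}{|1-\gamma|}+72+o(1),$$
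*where $\theta=1$ if $\gamma>1$ and $\theta=3$ if $0<\gamma<1$.*

*Proof.* The upper bounds are Theorem 1. For $k=\max(k_\gamma(\varepsilon),2)$, Theorem 2 forces $k^{|1-\gamma|}\log^2k\ge c_\gamma/\varepsilon$. ∎

## 6 Discussion and Conclusion

For equal discs and uniform users, coalitions of bounded size remove all but an arbitrarily small part of the inefficiency of the content placement game, however dense the network is. For Zipf exponent $\gamma\ne1$, the worst-case relative gap decays polynomially in the coalition size $k$. For $\gamma=1$ it is $(\log k)^{-2+o(1)}$, and no popularity distribution has a worse exponent.

These are worst-case statements. In the networks of Section 5 the number of caches grows exponentially with the length of the chain, and the constant in the gap is small. They are consistent with the good behaviour observed in [2].

We have not closed the factor $\log^{3/2}(1/\varepsilon)$ in Corollary 1, nor the factor $3$ for $\gamma<1$. Discs of unrelated radii and nonuniform user densities also remain open, since the estimates of Section 4.1 do not apply to them.

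## Appendix A: Proof of Lemma 5

**Positions of the holes.** Let $\ell=1.98$ and $q_0=(0,0)$. For $0\le h<W$ put
$$q_{h+1}=q_h+\ell(\cos15^\circ,(-1)^h\sin15^\circ),\qquad q_h^\pm=q_h\pm(0,\ell).$$
Put also $z^\pm=\ell(\cos150^\circ,\pm\sin150^\circ)$, and let $\Pi$ be the set of all these points. The holes $M_h$, $O_h^\pm$ and $S^\pm$ will surround $q_h$, $q_h^\pm$ and $z^\pm$ respectively.

Two points of $\Pi$ are either *neighbours*, at distance $\ell$, or more than $2$ apart. All directions between neighbours are among $\pm15^\circ,\pm30^\circ,\pm90^\circ,\pm150^\circ,\pm165^\circ$. From $q_h$ with $h$ even, only $15^\circ,165^\circ,\pm90^\circ,\pm150^\circ$ occur. For odd $h$ the picture is reflected.

For $q\in\Pi$ and a direction $\alpha$, let $\Delta(q,\alpha)$ be the unit disc centred at distance $1$ from $q$ in direction $\alpha$. It contains a neighbour of $q$ only if the direction to that neighbour is within $\arccos(\ell/2)<9^\circ$ of $\alpha$.

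**Background masks.** A triangle with all sides at least $\ell$ has circumradius at least $\ell/\sqrt3>1$. Every point outside $\Pi$ lies in the open circumdisc of a Delaunay triangle of $\Pi$, or in an open half-plane missing $\Pi$. It therefore lies in the interior of a closed unit disc missing $\Pi$.

By compactness, finitely many such discs cover all points whose distance from $\Pi$ is between $1/2$ and $2$. Take them as masks. Up to translation, only boundedly many local configurations of $\Pi$ occur. We can thus keep these masks at a positive distance from $\Pi$ that does not depend on $W$.

**The holes.** Around $q_h$ with $h<W$ even, place three masks centred at distance $1+\xi$ in the directions $60^\circ,-30^\circ,195^\circ$. Reflect these directions for odd $h$. Here $\xi$ is a small absolute constant. Let $M_h$ be the part of the disc of radius $1/2$ around $q_h$ that these three masks leave uncovered. It is a curvilinear triangle within $O(\xi)$ of $q_h$. Its area $m$ does not depend on $h$.

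Around every other point of $\Pi$, do the same with the directions $0^\circ,\pm120^\circ$. By continuity, an offset of size $O(\xi)$ gives a hole of any prescribed area in $(0,m]$.

Each direction used is at least $15^\circ$ from every direction to a neighbour. For small $\xi$, no mask therefore meets a hole. The holes are exactly the unmasked points within distance $2$ of $\Pi$. Every site below contains a point of $\Pi$, and every hole lies in a site, so (i) holds.

**The simple sites.** Centre $C_h^\pm$ at $q_h^\pm$, and centre $A_0^\pm$ at the midpoint of $q_0z^\pm$. For small $\xi$ they contain the required holes and miss all others.

**The sites that cut a hole.** Fix $h<W$. Take coordinates with $q_h$ at the origin and $q_{h+1}$ on the positive horizontal axis. The masks around $M_h$ now lie in the directions $\pm45^\circ$ and $180^\circ$. Call the last one $E$.

The sides of $M_h$ bulge inwards, so $M_h$ lies in the straight triangle with the same vertices. Let $V^+$ and $V^-$ be the vertices on the boundary of $E$, with $V^\pm$ on the same side of the axis as $q_h^\pm$. Let $X$ be the midpoint of the side joining them. We choose the discs in three steps.

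1. The unit disc externally tangent to $E$ at $V^\pm$ meets $E$ only there, so it misses $X$ and $V^\mp$. Move it slightly so that $V^\pm$ becomes interior while $X$ and $V^\mp$ stay outside. This is $A_{h+1}^\pm$. The set $M_h\setminus(A_{h+1}^+\cup A_{h+1}^-)$ contains all points of $M_h$ near $X$, so it has positive area.

2. The mirror image of $E$ in the line $V^+V^-$ contains the third vertex in its interior. By strict convexity, its interior contains the whole closure of $M_h$ except $V^\pm$. Move it slightly to the right to obtain $A_{h+1}^0$. The vertices $V^\pm$ are now outside it, and the uncovered part of $M_h$ consists of two arbitrarily small corners $Y_h^\pm$ at these vertices. A sufficiently small move gives (iii).

3. The outer normals of the straight triangle at $V^\pm$ are within $O(\xi)$ of $\pm45^\circ$ and $180^\circ$. The direction from $q_h$ to $q_h^\pm$ is $\pm75^\circ$ or $\pm105^\circ$, strictly between them. So the unit disc centred at distance $1$ from $V^\pm$ in that direction meets the triangle only at $V^\pm$. Move it slightly towards $V^\pm$ to obtain $\bar C_h^\pm$. For a sufficiently small move, $T_h^\pm=\bar C_h^\pm\cap M_h$ lies in $Y_h^\pm$, and both $T_h^\pm$ and $Y_h^\pm\setminus T_h^\pm$ have positive area.

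Each of these five discs is within $O(\xi)$ of a disc $\Delta(q_h,\alpha)$, where $\alpha$ points to $q_{h+1}$ for the $A$-sites and to $q_h^\pm$ for $\bar C_h^\pm$. That disc contains the neighbour in its interior and contains no other point of $\Pi$ except $q_h$. For small $\xi$, this gives the remaining assertions of (ii) and (iv).

We use the same construction for all $h$, up to translation and reflection. The least of the areas in step 3 is then an absolute constant $b<m$. All discs lie within a bounded distance of $\Pi$, so their union has area $O(W)$. ∎
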